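# Randomized-Scale Laplace Noise Is Universal: Constant-Factor Optimality for Every Privacy Profile, with Sharp Factor $e$ under Pure Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

The R²DP mechanism of Mohammady et al. adds Laplace noise whose scale is itself random. Their main theorem computes its pure differential privacy (DP) guarantee for scalar queries. Their experiments suggest that this family can stand in for all noise distributions. We prove that it can, in every dimension and for every privacy profile.

Given any additive noise for queries of bounded Euclidean sensitivity, we construct one R²DP noise that is at least as private at every $(\epsilon,\delta)$ and every Rényi order. Its mean error and root mean squared error are larger by at most an absolute constant, and a corresponding bound holds for all monotone losses at once.

Under pure DP we find the sharp constant. For every norm, dimension, budget and $p\ge1$, two Laplace scales come within a factor $e$ of the optimal $\ell_p$ error. The factor $e$ cannot be lowered in any dimension. We also extend the original privacy formula to all norms and give the exact privacy profile for the $\ell_1$ and $\ell_\infty$ norms.

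## 1 Introduction

Choosing the noise for a private query is an optimization problem over all distributions. Under pure DP, staircase noise solves it when sensitivity and error are measured in the same norm [6, 10]. Under approximate DP, Rényi DP and $f$-DP, the optimality results we know of are confined to scalar queries or to particular parameter regimes (see Section 5).

Mohammady et al. [13] proposed to search only over Laplace noise with a random scale. Let $U$ be the reciprocal of the scale and $M$ its moment generating function (MGF). Their main theorem [13, Theorem 4.1] states that, for a scalar query of sensitivity one, this noise is $\epsilon$-DP with
$$\epsilon=\ln\frac{\mathbb E U}{M'(-1)}.\tag{1}$$
Formula (1) makes the family easy to search, but it does not say how much is lost by searching only there. The evidence for near-optimality in [13] is numerical. Later work [17] bounds privacy loss moments for vector versions of the noise and evaluates their utility experimentally.

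### 1.1 From a Privacy Formula to Universality

We reverse the usual order of design. We fix a distribution for the size of the error and ask how private any noise with that error can be. Radial tests, spherical caps and small balls give three obstructions to privacy. A single mixture of Laplace scales, read off from the upper quantiles of the error, meets all three at every $\epsilon$. All constant factors are charged to the error, and none to $\epsilon$ or $\delta$.

### 1.2 Contributions

1. **Exact privacy.** We extend (1) to every dimension and norm. We also bound the entire privacy profile, with equality for $\ell_1$ and $\ell_\infty$, and hence for scalar queries (Theorem 4.1).
2. **Universality.** Under Euclidean sensitivity, every additive noise is dominated in privacy by an explicit R²DP noise of comparable error (Theorem 4.2). The constants are independent of the dimension and of the privacy profile.
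3. **The optimal second fold.** Under pure DP, two scales suffice for any expected loss. We give a necessary and sufficient condition for improving on Laplace noise (Proposition 4.5), where [13] gives a necessary one.
4. **The sharp constant.** Under pure DP, the worst ratio between the best R²DP error and the optimal error is exactly $e$ (Theorem 4.6). We also determine the worst ratio separately for each $\ell_p$ metric with $1\le p\le2d$.

Section 2 fixes notation and Section 3 gives the construction. Section 4 states the results, Section 5 discusses related work, and Section 6 concludes. Proofs are in the appendix.

## 2 Preliminaries

### 2.1 Differential Privacy

Let $\|\cdot\|$ be a norm on $\mathbb R^d$ with unit ball $K$, and write $|\cdot|$ for the Euclidean norm. Queries are rescaled to have sensitivity one in $\|\cdot\|$. For probability measures $P,Q$ and $\epsilon\ge0$, define the hockey-stick divergence and the *overlap* by
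$$H_\epsilon(P,Q)=\sup_E\{P(E)-e^\epsilon Q(E)\},\qquad O_\epsilon(P,Q)=1-H_\epsilon(P,Q)=\int\min(dP,e^\epsilon dQ).$$
The divergence $H_\epsilon$ is jointly convex and does not increase under post-processing. We identify random vectors with their laws.

**Definition 2.1.** The *privacy profile* of an additive noise $Z$ is
$$\delta_Z(\epsilon)=\sup_{\|v\|\le1}H_\epsilon(Z,Z+v).$$
The noise is $(\epsilon,\delta)$-DP if $\delta_Z(\epsilon)\le\delta$, and $\epsilon$-DP if $\delta_Z(\epsilon)=0$.

For the Euclidean norm, let $\bar H_Z(\epsilon)$ be the average of $H_\epsilon(Z,Z+v)$ over $v$ uniform in the shell $\{1/2<|v|\le1\}$. Thus $\bar H_Z\le\delta_Z$.

### 2.2 Laplace Mechanism

Let $L$ have density proportional to $e^{-d\|x\|}$. This is the $K$-norm noise of Hardt and Talwar [7], and it is standard Laplace noise when $d=1$. Its radius $G=\|L\|$ has the Gamma distribution with shape $d$ and mean one.

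The noise $L_u=(d/u)L$ has *rate* $u$. Its density is $u^de^{-u\|x\|}/(d!\operatorname{vol}K)$. The *baseline* at budget $\epsilon$ is $L_\epsilon$.

### 2.3 Utility Metrics

**Expected loss.** For a measurable $\ell\ge0$, the loss of $Z$ is $\mathbb E\,\ell(\|Z\|)$.

**$\ell_p$ metrics.** For $p\ge1$, put $\operatorname{err}_p(Z)=(\mathbb E\|Z\|^p)^{1/p}$.

**Usefulness.** The noise $Z$ is $(\gamma,\zeta)$-useful if $\mathbb P(\|Z\|>\gamma)\le\zeta$.

## 3 The Framework

### 3.1 Notions and Notations

**Definition 3.1.** An *R²DP noise* is $X=SL$, where the scale $S\ge0$ is independent of $L$ and is not released. If $S>0$ almost surely, we put $U=d/S$ and write
$$M^{(d)}(t)=\mathbb E[U^de^{tU}],\qquad t\le0,$$
for the $d$-th derivative of the MGF of $U$.

For $d=1$ this is the mechanism of [13], and for the $\ell_1$ norm it is the noise of [17]. We allow an atom at $S=0$. Such an atom cannot occur in an $\epsilon$-DP noise.

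### 3.2 Computing the Scale from an Error Target

The data recipient specifies a random variable $W\ge0$, the target size of the error. Let $Q(x)=\inf\{r:\mathbb P(W\le r)\ge x\}$ be its quantile function, and let $w=Q(7/8)$.

- **Step 1.** Draw $\xi$ uniformly from $(7/8,1)$ and put $Y=Q(\xi)$.
- **Step 2.** Toss a fair coin. On heads put $S=400Y$. On tails put $S=400\min\{Y,\max(w,1/4)\}$.
- **Step 3.** Add $X_W=SL$ to the query answer.

The truncation on tails moves some mass from large scales to a scale comparable to the sensitivity. That mass hides the narrow components of the noise.

## 4 Privacy and Utility

### 4.1 Privacy Analysis

We begin by extending (1). The proof is in Appendix A.

**Theorem 4.1 (Exact privacy).** *Let $X$ be an R²DP noise with $S>0$, in any norm.*

*(a) The least $\epsilon$ for which $X$ is $\epsilon$-DP is $\ln\big(M^{(d)}(0)/M^{(d)}(-1)\big)$.*

*(b) Put $r(y)=\sup\{r\ge0:M^{(d)}(-r)>y\}$, with $\sup\emptyset=0$. For all $\epsilon\ge0$,*
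$$\delta_X(\epsilon)\le1-\frac1{d!}\int_0^\infty\min\Big\{r(y),\ \frac{(r(y)+r(e^{-\epsilon}y)-1)_+}{2}\Big\}^d\,dy .$$
*Equality holds for the $\ell_1$ and $\ell_\infty$ norms.*

Our main result compares R²DP with arbitrary noise. The competitor need not be symmetric, unimodal or absolutely continuous. The proof is in Appendix B.

**Theorem 4.2 (Universality).** *Let the norm be Euclidean, let $d\ge1$, and let $W\ge0$ be any random variable.*

*(a) If a random vector $Z$ satisfies $\mathbb P(|Z|>r)\le\mathbb P(W>r)$ for all $r$, then*
$$\delta_{X_W}(\epsilon)\le\bar H_Z(\epsilon)\le\delta_Z(\epsilon)\qquad\text{for all }\epsilon\ge0 .$$

*(b) For every nondecreasing $\ell\ge0$, with $G$ independent of $W$,*
$$\mathbb E\,\ell(|X_W|)\le8\,\mathbb E\,\ell(400\,GW).$$

Taking $W=|Z|$ replaces any noise $Z$ by an R²DP noise with no loss of privacy. The factor $G$ cannot be deleted from (b): a bounded noise can have $\delta_Z<1$, whereas every nonzero R²DP noise is unbounded.

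**Corollary 4.3.** *In the setting of Theorem 4.2(a), $X_W$ satisfies every $f$-DP, Rényi DP and zero-concentrated DP guarantee that $Z$ satisfies. If $d=1$, then $X_W$ is also infinitely divisible.*

### 4.2 Utility Analysis

#### 4.2.1 Utility under an Arbitrary Privacy Requirement

**Corollary 4.4.** *Let the norm be Euclidean, let $Z$ be any noise, and put $X=X_{|Z|}$. Simultaneously for all $p\ge1$,*
$$\operatorname{err}_p(X)\le400\cdot8^{1/p}\Big(1+\frac{p-1}{2d}\Big)\operatorname{err}_p(Z).$$
*Whenever $Z$ is $(\gamma,\zeta)$-useful with $0<\zeta<1$, the noise $X$ is $\big(800\gamma(1+\tfrac1d\ln\tfrac1\zeta),\,9\zeta\big)$-useful.*

Under any of the privacy requirements above, R²DP therefore attains the optimal $\ell_1$ and $\ell_2$ errors up to an absolute constant.

#### 4.2.2 The Optimal Second Fold

For the rest of this section the norm is arbitrary and the requirement is $\epsilon$-DP with $\epsilon>0$.

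**Proposition 4.5.** *Suppose that $\Lambda(u)=\mathbb E\,\ell(\|L_u\|)$ is finite for all $u>0$.*

*(a) Every $\epsilon$-DP R²DP noise can be replaced by an $\epsilon$-DP one with at most two scales and no larger loss.*

*(b) The baseline is optimal among $\epsilon$-DP R²DP noises if and only if some $\eta\ge0$ satisfies*
$$\Lambda(u)-\Lambda(\epsilon)\ge\eta\,u^d(e^{-u}-e^{-\epsilon})\qquad\text{for all }u>0 .$$

A search over two scales and one weight thus does at least as well as the eleven-parameter search in [13, Algorithm 1].

#### 4.2.3 Sharp Error Bounds

Let $\mathrm{OPT}_p(\epsilon)$ be the infimum of $\operatorname{err}_p$ over all $\epsilon$-DP noises, and let $\mathrm{MIX}_p(\epsilon)$ be the infimum over $\epsilon$-DP R²DP noises. Put
$$c_{d,p}=\frac{e}{d+p}\Big(\frac{\Gamma(d+p+1)}{d!}\Big)^{1/p}.$$

**Theorem 4.6 (Sharp constant).** *For every norm, $d\ge1$, $p\ge1$ and $\epsilon>0$,*
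$$\mathrm{MIX}_p(\epsilon)\le e\cdot\mathrm{OPT}_p(\epsilon).$$
*The ratio $\mathrm{MIX}_p/\mathrm{OPT}_p$ tends to $c_{d,p}$ as $\epsilon\to\infty$. If $p\le2d$, then*
$$\sup_{\epsilon>0}\frac{\mathrm{MIX}_p(\epsilon)}{\mathrm{OPT}_p(\epsilon)}=c_{d,p}.$$

The proof is in Appendix C. Since $c_{d,1}=e$, the factor $e$ is sharp in every dimension and norm. For scalar queries under the $\ell_2$ metric, the sharp factor is $e\sqrt6/3\approx2.22$.

The proof also shows that $\mathrm{OPT}_p$ decays like $e^{-\epsilon/(d+p)}$, whereas the error of the baseline decays like $1/\epsilon$. Neither Theorem 4.2 nor Theorem 4.6 can therefore hold with a deterministic scale.

## 5 Related Work

**Randomized scales.** R²DP and formula (1) are due to Mohammady et al. [13]. Theorem 4.1(a) uses their log-convexity argument, which also appears in [8, Lemma 12]. Yang et al. [17] apply randomized scales to private learning and give upper bounds on privacy loss moments.

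**Pure DP.** Staircase noise is optimal for scalar queries [6] and for arbitrary norms [10, 12]. R²DP cannot outperform a staircase tuned to the metric, and Theorem 4.6 determines how far behind it can fall. The level-set argument in Lemma C.1 belongs to this line of work.

**Relaxations of DP.** For scalar queries, truncated Laplace noise is asymptotically optimal in high-privacy regimes [4], and Gaussian mixtures are studied in [11]. Awan and Ramasethu [1] show that scalar canonical noise is optimal for any $f$-DP requirement up to an additive $1/2$ in the error. Their bound is sharper than ours for large scalar noise, but it gives no bounded ratio when the optimal error is small.

For vector queries, Joseph et al. [9] analyze Euclidean Laplace noise with a fixed scale. Wei et al. [15] prove that Gaussian noise is optimal for mean squared error as $d\to\infty$, with $\epsilon$ and a sufficiently small $\delta$ fixed. We use the same rotational symmetrization as they do.

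**Distributed noise.** Harrison and Manurangsi [8] construct infinitely divisible scalar noise with order-optimal mean squared error under pure DP. Corollaries 4.3 and 4.4 extend this conclusion to every privacy profile.

**Summary.** To our knowledge, no earlier family of noises was shown to be optimal up to absolute constants uniformly over all dimensions and privacy profiles.

## 6 Conclusion

Randomizing the Laplace scale suffices to match the Euclidean privacy profile of any additive noise, at a constant cost in mean and root mean squared error. Under pure DP the worst cost is exactly $e$, in any norm.

The constants $400$ and $8$ in Theorem 4.2 are not optimized, and the construction is meant to certify the search space rather than to calibrate a deployment. The sharp constant for general profiles remains open. So does the exact worst ratio in Theorem 4.6 for $p>2d$, which our proof places between $c_{d,p}$ and $1.062\,c_{d,p}$.

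# Appendix

## A Proofs for the Privacy Formula and the Second Fold

**Proof of Theorem 4.1.** The density of $X$ is $g(\|x\|)/(d!\operatorname{vol}K)$, where $g(r)=M^{(d)}(-r)$.

(a) The function $g$ is decreasing, and it is log-convex by Hölder's inequality. Hence, for $\|v\|\le1$,
$$\frac{g(\|x\|)}{g(\|x-v\|)}\le\frac{g(\|x\|)}{g(\|x\|+1)}\le\frac{g(0)}{g(1)}.$$
The bound is approached as $x\to0$ with $\|v\|=1$.

(b) Integrating over level sets gives
$$O_\epsilon(X,X+v)=\frac1{d!\operatorname{vol}K}\int_0^\infty\operatorname{vol}\big(r(y)K\cap(v+r(e^{-\epsilon}y)K)\big)\,dy .$$
For $r\le s$, put $\rho=\min\{r,(r+s-1)/2\}$ and $t=r-\rho\in[0,1/2]$. Then $t+\rho=r$ and $1-t+\rho\le s$. If $\rho>0$, the set $rK\cap(v+sK)$ therefore contains $tv+\rho K$. This proves the inequality.

For $\ell_\infty$ and $v=(1,\dots,1)$, the intersection is a cube of side $2\rho_+$. For $\ell_1$ and $v=e_1$, it is the set
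$$\sum_{i\ge2}|x_i|\le\min\{r-|x_1|,\ s-|x_1-1|\}=\rho-|x_1-t| .$$
In both cases its volume is exactly $\rho_+^d\operatorname{vol}K$. ∎

**Proof of Proposition 4.5.** Put $h(u)=u^d(e^{-u}-e^{-\epsilon})$. By Theorem 4.1(a), the privacy constraint is $\mathbb Eh(U)\ge0$. The loss is $\mathbb E\Lambda(U)$, which we may assume finite.

(a) This is the classical reduction for one moment constraint (cf. [16]). The point $(\mathbb Eh(U),\mathbb E\Lambda(U))$ lies in the convex hull of the curve $\{(h(u),\Lambda(u))\}$. By Carathéodory's theorem it lies in a triangle with vertices on the curve. Move it vertically down to an edge of that triangle.

(b) Sufficiency follows by taking expectations. For necessity, put $D(u)=\Lambda(u)-\Lambda(\epsilon)$ and let $u<\epsilon<u'$, so that $h(u)>0>h(u')$. The choice $U\equiv u$ is feasible, so $D(u)\ge0$. The mixture of $u$ and $u'$ with $\mathbb Eh(U)=0$ is also feasible, so $D(u)/h(u)\ge D(u')/h(u')$. Take $\eta=\inf_{u<\epsilon}D(u)/h(u)$. ∎

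## B Proof of Universality

Throughout this appendix the norm is Euclidean. Let $\theta$ be the first coordinate of a uniform unit vector. For $d=1$ it is a random sign. For $d\ge2$ it has density $q(t)\propto(1-t^2)^{(d-3)/2}$ on $(-1,1)$. Its even moments are at most those of $N(0,1/d)$, so
$$\mathbb Ee^{s\theta}\le e^{s^2/(2d)},\qquad\mathbb P(\theta\ge t)\le e^{-dt^2/2}\quad(t\ge0).\tag{2}$$

We first bound the leakage of a single Laplace component from above.

**Lemma B.1.** *Let $\psi_u(t)=e^{ut/2}\,ut\,\mathbf 1\{ut>\epsilon\}$. Then*
$$\text{(i)}\ \ \delta_{L_u}(\epsilon)\le\mathbb E\psi_u(\theta),\qquad\text{(ii)}\ \ 1-\delta_{L_u}(\epsilon)\ge\tfrac12\min\{1,e^{\epsilon-2u^2/d}\}.$$

*Proof.* A shorter shift is equivalent to a smaller rate, and both bounds weaken as $u$ grows. So assume $|v|=1$.

Put $D=|x-v|-|x|$ and $\Sigma=|x-v|+|x|$. Let $\mathbb P_0$ be the probability measure with density proportional to $e^{-u\Sigma/2}$. Under $\mathbb P_0$ the variable $D$ is symmetric. The laws of $L_u$ and $L_u+v$ have densities $e^{uD/2}/N$ and $e^{-uD/2}/N$ with respect to $\mathbb P_0$, where $N=\mathbb E_0e^{uD/2}\ge1$.

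We claim that $|D|$ under $\mathbb P_0$ is stochastically at most $|\theta|$. This is clear for $d=1$. For $d\ge2$, the volume element in the prolate spheroidal coordinates $(\Sigma,D)\in(1,\infty)\times(-1,1)$ is proportional to
$$(\Sigma^2-D^2)\big((\Sigma^2-1)(1-D^2)\big)^{(d-3)/2}\,d\Sigma\,dD .$$
Thus $D$ has density proportional to $(A-D^2)q(D)$ for a constant $A\ge1$. The factor $A-D^2$ decreases in $|D|$, which proves the claim.

The function $\psi_u$ is nondecreasing and vanishes on the negative axis. Therefore
$$H_\epsilon(L_u,L_u+v)\le\mathbb E_0\big[e^{uD/2}(1-e^{\epsilon-uD})_+\big]\le\mathbb E_0\psi_u(D)\le\mathbb E\psi_u(\theta),$$
which is (i).

For (ii), take expectations under the law of $L_u$. By Jensen's inequality,
$$O_\epsilon=\mathbb E\min\{1,e^{\epsilon-uD}\}\ge\mathbb E\frac1{1+e^{uD-\epsilon}}\ge\frac1{1+e^{-\epsilon}\,\mathbb Ee^{uD}} .$$
Finally, $\mathbb Ee^{uD}\le\mathbb E_0\cosh(3uD/2)\le e^{9u^2/(8d)}$ by the claim and (2). ∎

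Next we bound the leakage of a concentrated noise from below.

**Lemma B.2.** *Let $Z$ be spherically symmetric with $\mathbb P(|Z|\le w)\ge7/8$, where $w>1/4$. Put $a=d/(12w)$ and*
$$\varphi(t)=\tfrac14\min\{1,at\}\,\mathbf 1\{at>4\epsilon\}.$$
*Then $H_\epsilon(Z,Z+v)\ge\mathbb E\varphi(\theta)$ whenever $1/2\le|v|\le1$.*

*Proof.* First let $d=1$. We may assume $\epsilon<a/4<1/12$, since otherwise $\mathbb E\varphi(\theta)=0$. Cover $[-w,w]$ by $\lfloor4w\rfloor+1\le8w$ half-open intervals of length $1/2$. One of them has probability at least $7/(64w)>a$. A half-line test then gives
$$H_\epsilon\ge a-(e^\epsilon-1)\ge a/2\ge\mathbb E\varphi(\theta).$$

Now let $d\ge2$. Adding an independent uniform vector from a small ball does not increase $H_\epsilon$. We may therefore assume that $Z$ has a density $f(|x|)$ and that $\mathbb P(|Z|\le w')\ge7/8$, where $2w'+1\le6w$. In polar coordinates, $H_\epsilon(Z,Z+v)=\mathbb EI(\theta)$, where
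$$I(t)=\int_0^\infty\big(f(r)-e^\epsilon f(s(r))\big)_+\,\omega r^{d-1}dr,\qquad s(r)=\sqrt{r^2+2r|v|t+|v|^2},$$
and $\omega$ is the area of the unit sphere.

Fix $t$ with $x=at>4\epsilon$. Then $s$ is increasing, $s\ge r+|v|t$, and $s'=(r+|v|t)/s$. Hence $r^{d-1}dr=J\,s^{d-1}ds$ with
$$J=\Big(\frac rs\Big)^{d-2}\frac r{r+|v|t}\le\Big(\frac r{r+|v|t}\Big)^{d-1}\le1 .$$
If $r\le w'$, and in particular if $s\le w'$, then
$$J\le\exp\Big(-\frac{(d-1)t}{2w'+1}\Big)\le e^{-x}.$$
Drop the positive part in $I(t)$ and integrate either over $[0,w']$ or over $[0,\infty)$. This gives
$$I(t)\ge\tfrac78-e^{-3x/4}\qquad\text{and}\qquad I(t)\ge1-\tfrac18\big(e^{x/4}+7e^{-3x/4}\big).$$
The first bound exceeds $1/4$ for $x\ge1$. The second is concave in $x$, vanishes at $0$ and exceeds $1/4$ at $1$, so it is at least $x/4$ on $[0,1]$. Thus $I\ge\varphi$ everywhere. ∎

**Proof of Theorem 4.2.** We have $S\le400Y$, and the law of $Y$ is at most $8$ times the law of $W$. This proves (b).

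For (a), apply an independent uniformly random orthogonal map to $Z$. This preserves $|Z|$ and, by convexity, does not increase $\bar H_Z$. So assume that $Z$ is spherically symmetric.

Write $X=X_W$ and $\bar W(r)=\mathbb P(W>r)$. By construction,
$$Y\ge w,\qquad\bar W(w)\le\tfrac18,\qquad\mathbb P(Y>r)=\min\{1,8\bar W(r)\}.$$
Fix $\epsilon\ge0$ and put
$$O_X=1-\delta_X(\epsilon),\qquad O_Z=1-\bar H_Z(\epsilon),\qquad\rho=\sqrt{\frac d{800(3+\epsilon)}} .$$
We must show that $O_X\ge O_Z$. Overlap is concave and nonnegative, so we may bound $O_X$ from below by conditioning on $Y$ and the coin and discarding components. There are three cases.

*Case 1: $w>\max(\rho,1/4)$.* Every component of $X$ has rate at most $u=d/(400w)$. By Lemmas B.1(i) and B.2, it suffices to prove
$$\mathbb E\psi_u(\theta)\le\mathbb E\varphi(\theta),\qquad\text{where }a=100u/3 .$$

If $d<20$, then $u\le0.19$. For $t\le1$ we get $\psi_u(t)\le1.1\,ut\,\mathbf 1\{ut>\epsilon\}\le\varphi(t)$.

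Let $d\ge20$. Since $\mathbb E\psi_u(\theta)=\int_0^{1/2}2\psi_u(2t)q(2t)\,dt$, it suffices to prove
$$2\psi_u(2t)\,q(2t)\le\varphi(t)\,q(t)\qquad(0<t<1/2).\tag{3}$$
Put $x=ut$. We may assume $2x>\epsilon$, which implies $at>4\epsilon$. From $w>\rho$ we get $u^2/d\le(3+\epsilon)/200\le(3+2x)/200$. Hence
$$\frac{q(2t)}{q(t)}\le e^{-\frac32(d-3)t^2}\le\exp\Big(-\frac{255x^2}{3+2x}\Big).$$
So (3) follows from
$$16xe^x\exp\Big(-\frac{255x^2}{3+2x}\Big)\le\min\Big\{1,\frac{100x}3\Big\}.$$
For $x\le0.03$ this holds because $16e^x<100/3$. For $x>0.03$ it holds because $16xe^x\le e^{17x-1}$ and
$$255x^2-(17x-1)(3+2x)=221x^2-49x+3>0 .$$

*Case 2: $\rho\ge1/4$ and $w\le\rho$.* Put
$$k(z)=\frac d{800\min(z,\rho)^2},\qquad k(0)=\infty .$$
This function is nonincreasing and equals $3+\epsilon$ for $z\ge\rho$. For $v$ in the shell, use the test set $E=\{x:|x|\le\rho,\ \langle x,v\rangle\le|v|^2/2\}$ in
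$$O_\epsilon(Z,Z+v)\le\mathbb P(Z\notin E)+e^\epsilon\,\mathbb P(Z+v\in E).$$

If $Z\notin E$ and $|Z|\le\rho$, then the component of $Z$ along $v$ is at least $1/4$. If $Z+v\in E$, then that component is at most $-1/4$, and $|Z|\le\rho+1\le5\rho$. Given $|Z|=z\le5\rho$, each of these two events has probability at most $e^{-d/(32z^2)}\le e^{-k(z)}$ by (2).

The variable $|Z|$ is stochastically at most $Y$, and $\bar W(\rho)=\mathbb P(Y>\rho)/8$. Therefore
$$O_Z\le\mathbb E\Big[\tfrac18\mathbf 1\{Y>\rho\}+2e^{\epsilon-k(Y)}\Big].$$

On heads, the rate $u=d/(400Y)$ satisfies $2u^2/d\le k(Y)/100$. Lemma B.1(ii) gives
$$O_X\ge\tfrac14\mathbb E\mu(Y),\qquad\mu(y)=\min\{1,e^{\epsilon-k(y)/100}\}.$$
For $y>\rho$ we have $\mu(y)\ge e^{-0.03}$. For every $y$, the bound $k(y)\ge3+\epsilon$ gives $e^{\epsilon-k(y)}\le e^{-2.97}\mu(y)$. Consequently
$$O_Z\le e^{0.03}\big(\tfrac18+2e^{-3}\big)\mathbb E\mu(Y)\le\tfrac14\mathbb E\mu(Y)\le O_X .$$

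*Case 3: $\rho<1/4$ and $w\le1/4$.* Here $d<50(3+\epsilon)$. Put
$$m=\bar W(1/4)\le\tfrac18,\qquad\beta(r)=2e^\epsilon m\,r^d .$$
Let $V$ be uniform in the shell and independent of $Z$. For $r\le1/4$, the event $|Z+V|\le r$ forces $|Z|>1/4$. Given $Z$, it has probability at most $r^d/(1-2^{-d})\le2r^d$. Testing with the ball of radius $r$ therefore gives
$$O_Z\le\bar W(r)+\beta(r)\qquad(0\le r\le1/4).\tag{4}$$

Suppose first that $\beta(1/4)<m$. Then $O_Z\le2m$ by (4). With probability $8m$ we have $Y>1/4$, and then $S\ge100$. The rate of such a component satisfies $2u^2/d\le d/5000\le(3+\epsilon)/100$. Lemma B.1(ii) gives $O_X\ge4me^{-0.03}\ge O_Z$.

Otherwise, let $r_*$ be the least $r\in[0,1/4]$ with $\beta(r)\ge\bar W(r)$. It exists because $\bar W$ is right-continuous. By (4), $O_Z\le\min\{1,2\beta(r_*)\}$, so we may assume $\beta(r_*)>0$.

Fix $0<r<r_*$ and put
$$P_r=\mathbb P(Y\ge r)\ge\min\{1,8\beta(r)\}.$$
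On the event $\{Y\ge r\}$ we have $S\ge400r$. This event contains the event that the coin shows tails and $Y>1/4$, which has probability $4m$ and on which $S=100$. By Theorem 4.1(a), the noise conditioned on $\{Y\ge r\}$ is $\epsilon'$-DP with
$$e^{\epsilon'}\le\frac{P_r\,(d/(400r))^d}{4m\,(d/100)^de^{-d/100}}\le\frac{P_r}{4m(3r)^d}.$$
An $\epsilon'$-DP noise has overlap at least $\min\{1,e^{\epsilon-\epsilon'}\}$. Hence
$$O_X\ge\min\{P_r,\ 4me^\epsilon(3r)^d\}\ge\min\{1,6\beta(r)\}.$$
Letting $r\uparrow r_*$ gives $O_X\ge O_Z$. ∎

**Proof of Corollary 4.3.** We use Blackwell's theorem in the following form [2, 3]. If $H_\epsilon(P,Q)\le H_\epsilon(P',Q')$ and $H_\epsilon(Q,P)\le H_\epsilon(Q',P')$ for all $\epsilon\ge0$, then a single Markov kernel maps $P'$ to $P$ and $Q'$ to $Q$.

Let $P'$ and $Q'$ be the laws of $(V,Z)$ and $(V,Z+V)$, with $V$ as in Case 3. Since $V$ is symmetric, their divergence in either order is $\bar H_Z(\epsilon)$. By Theorem 4.2, each pair $(X_W,X_W+v)$ with $|v|\le1$ is a post-processing of $(P',Q')$.

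Conditioning on $V$ shows that $(P',Q')$ obeys every Rényi bound obeyed by all the pairs $(Z,Z+v)$. The same holds for every convex lower bound on the trade-off function. Post-processing preserves both kinds of bound.

If $d=1$, then $SL$ is distributed as a Brownian motion at the independent time $2S^2E$, where $E$ is standard exponential and independent of $S$. Every scale mixture of exponential laws is infinitely divisible [5, 14]. Hence so is $SL$. ∎

**Proof of Corollary 4.4.** For $a>0$ and $p\ge1$,
$$\big(\Gamma(a+p)/\Gamma(a)\big)^{1/p}\le a+\tfrac{p-1}2 .\tag{5}$$
Indeed, the logarithm of the left side is the mean of the concave function $\Gamma'/\Gamma$ over $[a,a+p]$. This is at most its mean over the concentric unit interval, which is the logarithm of the right side.

Thus $(\mathbb EG^p)^{1/p}\le1+\frac{p-1}{2d}$, and Theorem 4.2(b) gives the first claim. For the second, we have $|X|\le400YG$ and $\mathbb P(Y>\gamma)\le8\zeta$. Since $\mathbb Ee^{dG/2}=2^d$, Markov's inequality gives $\mathbb P(G>2+\frac2d\ln\frac1\zeta)\le\zeta$. ∎

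## C Proof of the Sharp Constant

Write $n=d+p$, $b=e^{-\epsilon}$ and $c=c_{d,p}$. For $\sigma>0$ put
$$\lambda=\tfrac nd\sigma^p,\qquad x_0=\lambda^{1/p},\qquad F(x)=x^n-\lambda x^d .$$
The function $F$ is negative on $(0,x_0)$ and increasing on $[\sigma,\infty)$. Its minimum is $F(\sigma)=-\nu$, where $\nu=\frac pd\sigma^n=\frac pn\lambda\sigma^d$.

Adding a small independent Gaussian preserves $\epsilon$-DP. In the definition of $\mathrm{OPT}_p$ we may therefore restrict to bounded continuous densities.

**Lemma C.1.** *Let $Z$ be $\epsilon$-DP with a bounded continuous density, and let $\operatorname{err}_p(Z)=\sigma<\infty$. There is a random variable $R>0$ with $\mathbb ER^n<\infty$ and $\mathbb EF(R)\le0$ such that*
$$\mathbb E\phi(R)\ge b^k\,\mathbb E\phi(R+k)\tag{6}$$
*for every integer $k\ge1$ and every nondecreasing $\phi\ge0$.*

*Proof.* Let $f$ be the density, and define $r(y)$ by $\operatorname{vol}\{f>y\}=r(y)^d\operatorname{vol}K$. Put $R=r(\xi)$, with $\xi$ uniform on $(0,\sup f)$.

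Privacy gives $\{f>by\}\supseteq\{f>y\}+K$. By the Brunn–Minkowski inequality, $r(by)\ge r(y)+1$ for $0<y<\sup f$. Restricting the expectation to $\xi<b^k\sup f$ proves (6).

Let $A=\sup f\cdot\operatorname{vol}K$. Integration over level sets gives $1=A\,\mathbb ER^d$. Among sets of a given volume, the centered ball minimizes $\int\|x\|^p$, so $\sigma^p\ge A\frac dn\mathbb ER^n$. Hence $\mathbb ER^n\le\lambda\,\mathbb ER^d$. ∎

We put R²DP noise in a matching form. Reweight the law of $U$ in proportion to $U^d$, and let $T$ have the law of $n/(eU)$ under the new measure. Every $T>0$ with $\mathbb ET^d<\infty$ arises in this way. Theorem 4.1(a) and the identity $\mathbb E\|L_u\|^p=\Gamma(n)/(\Gamma(d)u^p)$ give
$$X\text{ is }\epsilon\text{-DP}\iff\mathbb Ee^{-n/(eT)}\ge b,\qquad\operatorname{err}_p(X)^p=c^p\,\frac dn\,\frac{\mathbb ET^n}{\mathbb ET^d}.\tag{7}$$
In particular, $\operatorname{err}_p(X)\le c\sigma$ if and only if $\mathbb EF(T)\le0$. The baseline has $T\equiv n/(e\epsilon)$, so
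$$\frac{\operatorname{err}_p(L_\epsilon)}\sigma=c\cdot\frac n{e\epsilon x_0}.\tag{8}$$

**Proof of Theorem 4.6.** For the upper bounds, fix $Z$, $\sigma$ and $R$ as in Lemma C.1.

*Upper bound for $\epsilon\ge n$.* If $x_0\ge1/e$, then (8) is at most $c$. So assume $x_0<1/e$.

Let $T=1/e$ with probability $be^n\le1$, and let $T=\sigma$ otherwise. By (7) this noise is $\epsilon$-DP, and
$$\mathbb EF(T)=b(1-\lambda e^p)-(1-be^n)\nu .$$
By (6), $\mathbb P(R\ge1)\ge b$. Hence $0\ge\mathbb EF(R)\ge b(1-\lambda)-(1-b)\nu$. Subtracting, and using $\sigma<x_0<1/e$, we obtain
$$\mathbb EF(T)\le b\big[\nu(e^n-1)-\lambda(e^p-1)\big]\le b\lambda p\Big[\frac{e^p-e^{-d}}n-\frac{e^p-1}p\Big]\le0 .$$
The last step compares the means of $e^x$ over $[-d,p]$ and $[0,p]$. Thus the ratio is at most $c$ for every $p\ge1$.

*Upper bound for $\epsilon<n$.* Let $\alpha=(e\ln2)/2=0.9420\ldots$. Put $\tau=1$ if $p\le2d$ and $\tau=\alpha$ otherwise, and set $x_1=\tau n/(e\epsilon)$. We show that $x_0\ge x_1$. By (8), the ratio is then at most $c/\tau$.

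Choose an integer $k\ge1$ with $\kappa=k\epsilon/n\in[\ln2,2\ln2]$. On this interval $\kappa e^{1-\kappa}\ge\alpha$ and $e^{-\kappa}\ge1/4$. Let $F_1(x)=x^n-x_1^px^d$. We claim that
$$b^kF_1(x+k)\ge-F_1(x)\qquad(0\le x\le x_1).\tag{9}$$

To prove this, put
$$y=\frac x{x_1},\qquad z=e^{-\kappa}\,\frac{x+k}{x_1}\ge\frac y4+\frac\alpha\tau,\qquad\beta=\frac\tau{2\alpha}\ge\frac{x_1}k .$$
Since $b^k=e^{-n\kappa}$, it suffices to show that
$$z^{-n}y^d(1-y^p)\le1-\beta^p .\tag{10}$$
If $y\ge\beta$, then $z\ge1$ and (10) is immediate. For $y<\beta$ there are three cases.

- If $p>2d$, then $z\ge1$ and $\beta=1/2$. The left side of (10) is at most $1/2\le1-2^{-p}$.
- If $p\le2$, then $z\ge\alpha>\beta=0.5307\ldots$. The left side is at most $y(1-y^2)/\alpha^3\le2/(3\sqrt3\,\alpha^3)<0.461<1-\beta$.
- If $2<p\le2d$, the left side is at most $(\beta/\alpha)^d\alpha^{-p}\le(\beta/\alpha^3)^{p/2}<0.64<1-\beta^2$.

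This proves (9). Now apply (6) to the nondecreasing function $F_1^+=\max(F_1,0)$:
$$\mathbb EF_1^+(R)\ge b^k\,\mathbb EF_1^+(R+k)\ge\mathbb E\max(-F_1(R),0).$$
So $\mathbb EF_1(R)\ge0\ge\mathbb EF(R)$, which gives $x_0\ge x_1$.

By (5) with $a=d+1$, we have $c\le e\big(1-\frac{p-1}{2n}\big)\le e$. If $p>2d$, the same bound gives $c<5e/6<\alpha e$. Hence the ratio is at most $e$ in all cases, and at most $c$ when $p\le2d$.

*The limit $\epsilon\to\infty$.* Put $\gamma=(db/p)^{1/n}$. The staircase density proportional to $\sum_{k\ge0}b^k\mathbf 1\{\|x\|\le\gamma+k\}$ is $\epsilon$-DP. Therefore
$$\mathrm{OPT}_p(\epsilon)^p\le\frac dn\cdot\frac{\gamma^n+(1+o(1))b}{\gamma^d}=(1+o(1))\gamma^p .$$

Now take any $\epsilon$-DP R²DP noise and write its error as $c\sigma$. We show that $\sigma\ge(1-o(1))\gamma$ uniformly over such noises, and for this we may assume $\sigma\le2\gamma$. With $F$ defined by this $\sigma$, (7) gives $\mathbb EF(T)=0$.

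Fix $A$ so large that $\eta=1-\frac ndA^{-p}>0$. Since $t\ln t\ge-1/e$, every $t\ge A\sigma$ satisfies
$$F(t)\ge\eta t^n\ge\eta e^{-n/(et)} .$$
Also $F\ge-\nu$ everywhere. The privacy constraint in (7) then yields
$$0=\mathbb EF(T)\ge\eta\big(b-e^{-n/(2eA\gamma)}\big)-\nu=(\eta-o(1))\,b-\tfrac pd\sigma^n .$$
Thus $\sigma^n\ge(\eta-o(1))\gamma^n$. Letting $\epsilon\to\infty$ and then $A\to\infty$ gives $\liminf\mathrm{MIX}_p/\mathrm{OPT}_p\ge c$. Together with the upper bound for $\epsilon\ge n$, this proves the limit, and with it the stated supremum for $p\le2d$. ∎
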